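# How Many Rounds Does Function Space Consensus Need? Commuting Quadratic Risks on Trees, Meshes and General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear convergence guarantee of FedFun, a decentralized learning method in function space, assumes quadratic risks whose Hessians commute, have a spectral gap, and may be singular. We study how many communication rounds this assumption requires on a given network. We consider methods that exchange models, any finite number per round, and process them by linear combinations and local solves. For $n$ clients and relative accuracy $\varepsilon\le 1/n$, the optimal number of rounds is, up to absolute constants, a polynomial degree defined by the graph, whatever the condition number. We evaluate this degree up to constants on every tree, and within $O(\log 2D)$ on every graph of diameter $D$. The worst case for $D\ge2$ is $\Theta(\min\{n,\sqrt{nD\log(1/\varepsilon)}\})$. The planar mesh is slower than the three-dimensional mesh by an unbounded factor when $\log(1/\varepsilon)=o(n)$. In high dimension, the lower bounds extend to arbitrary randomized protocols with a bounded number of inexact black-box local solves. FedFun with fixed parameters needs $\Omega(n/\varepsilon)$ rounds on every network for $\varepsilon\le1/4$.

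## 1 Introduction

In decentralized federated learning, clients at the vertices of a graph fit a common model while keeping their data. They alternate local training with messages to their neighbors, and the number of communication rounds is a principal cost.

FedFun (Anonymous) treats the models as points of a Hilbert space and penalizes disagreement between neighbors. Its linear rate rests on an unusual hypothesis, Assumption 4 of that paper: the local Hessians commute, and their spectra have a gap above zero. The hypothesis is natural in function space. The Hessian of a smoothed squared error multiplies a function by the client's data density, which vanishes wherever the client has no data.

The standard lower bounds for distributed optimization use Hessians that do not commute, so they do not tell us how far this guarantee can be improved. We show that a different obstruction takes over. Each region of the domain is observed by some subset of the clients, and the exchanged models must combine correctly for all subsets at once.

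**Contributions:** We work with quadratic risks under the hypothesis above, relative accuracy $\varepsilon\le1/n$, and $\ell=\lceil\log(1/\varepsilon)\rceil$. Methods may exchange any finite number of models per round, combine them linearly, and solve local problems.

- **A characterization on every network.** The optimal number of rounds is within constants of the *connected degree* $\Delta_\ell$ of the graph (Theorem 1). The lower bound persists for nonlinear randomized protocols with inexact black-box solvers, in sufficiently high dimension (Theorem 2).
- **An explicit answer on every tree.** Define $Q$ on rooted trees by $Q^2=\sum_{\text{children}}(1+Q_{\text{child}})^2$. Then $\Delta_\ell$ is within constants of the largest total $Q$ of at most $\ell$ edge-disjoint subtrees (Theorem 3).
- **Bounds from the geometry of any graph.** Packing numbers determine $\Delta_\ell$ within $O(\log 2D)$ (Theorem 4), but not within a constant. On the planar mesh with $\ell\le n/10$, the ratio $\Delta_\ell/\sqrt{n\ell}$ lies between $\Lambda^{1/4-o(1)}$ and $O(\Lambda^{1/2})$, where $\Lambda=\log(n/\ell)$ (Theorem 5).
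- **The room for improving FedFun.** With fixed parameters and $\varepsilon\le1/4$, FedFun needs $\Omega(n/\varepsilon)$ rounds times the condition number of the graph Laplacian (Proposition 2). The optimum is always $O(n)$. A randomized method that sends one model per link per round attains it, in mean square, up to logarithmic factors (Proposition 1).

## 2 Related Work

Taya et al. (2021) analyze consensus in function space, and Taya et al. (2026) develop a function space ADMM. These works and FedFun design particular algorithms. We study the best algorithm for a given graph.

Arjevani & Shamir (2015) prove round lower bounds for span methods with unlimited local computation, and Scaman et al. (2017) extend the construction to networks. Yarmoshik & Klimenko (2026) strengthen such bounds for time-varying networks when only the sum of the risks is strongly convex. These arguments split a chain quadratic into two noncommuting parts, and their bounds grow as the square root of a condition number. Our communication model is of the same kind, but our hard instances commute and have only one nonzero local eigenvalue. That commutativity helps in solving linear systems is classical, as in alternating direction methods (Peaceman & Rachford, 1955) and exponential sums (Grasedyck, 2004).

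On a complete graph, connected degree is essentially the approximate degree of OR. Its order $\min\{n,\sqrt{n\ell}\}$ is known (Nisan & Szegedy, 1994; Kahn et al., 1996; Buhrman et al., 1999). Our concern is the dependence on the graph. Kuwahara et al. (2017) and Anshu & Metger (2023) derive concentration of measure from approximating polynomials. Lemma 1 adapts their argument, which we use in reverse to bound the degree. The truncated product in Lemma 4 follows an idea of Sherstov (2013).

The closest geometric results concern quantum spatial search. Aaronson & Ambainis (2005) prove a $\sqrt{nD}$ lower bound on a star with long legs. Belovs (2013) bounds search time by total edge weight and effective resistance, the quantities in our Lemma 3. Cornelissen et al. (2022) optimize related weights on decision trees by a recursion. Li (2026) proves that the planar mesh needs $\Omega(\sqrt{n\log n})$ quantum steps. These lower bounds use unitarity, so they do not apply to polynomials with arbitrary coefficients. Our mesh bound does, with a smaller power of the logarithm. Its proof finds a scale at which a short curve is flat, an idea familiar from Jones (1990). Chatterjee & Zeitouni (2018) study the related problem of detecting a path in planar Gaussian noise.

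## 3 Method

We describe the class of algorithms and then the graph parameter that governs it.

### 3.1 Model Exchange in Function Space

Let $\mathcal H$ be a real separable Hilbert space and $G=(V,E)$ a graph on $n\ge2$ clients. Up to an additive constant, client $i$ has risk

$$R_i[h]=\tfrac12\langle h-y_i,A_i(h-y_i)\rangle,$$

where $A_i$ is a bounded positive operator. It starts from the local minimizer $h_i^0=y_i$. Let $H^*\subseteq\mathcal H^n$ consist of the tuples $(h^*,\dots,h^*)$ with $h^*$ minimizing $\sum_iR_i$. An output $\mathbf h=(h_i)$ has *accuracy* $\varepsilon$ if

$$\operatorname{dist}(\mathbf h,H^*)\le\varepsilon\operatorname{dist}(\mathbf h^0,H^*).\tag{1}$$

In a *model-exchange method*, client $i$ initially holds only $y_i$. Before and after each round, it may form linear combinations of the models it holds and apply $f(A_i)$ to them, for any bounded Borel function $f$. In a round, it sends finitely many of its models to its neighbors. It finally outputs one model.

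These operations include gradients and the regularized training step

$$\operatorname{prox}_{\gamma R_i}(v)=y_i+(I+\gamma A_i)^{-1}(v-y_i).$$

The class therefore contains ADMM, gradient tracking, and FedFun. With $L$ the graph Laplacian, the FedFun iteration is

$$h_i^{k+1}=\operatorname{prox}_{\gamma R_i}\Big(h_i^k-\gamma\lambda\sum_jL_{ij}h_j^k\Big),\qquad \gamma,\lambda>0,\quad\gamma\lambda\|L\|<1.\tag{2}$$

### 3.2 Connected Degree

Fix a root $o\in V$. A *$d$-cluster* is a connected vertex set that contains $o$ and has at most $d+1$ vertices. A function on $\{0,1\}^V$ has *connected degree at most $d$* if it is a linear combination of monomials $x^U=\prod_{v\in U}x_v$, with each $U$ contained in a $d$-cluster. Using the products $\prod_{v\in U}(1-x_v)$ instead gives the same space.

A *$\delta$-approximant* is a function $p$ with $p(0)=1$ and $|p(x)|\le\delta$ for all $x\ne0$. Let $\deg_G(\delta)$ be the least connected degree of a $\delta$-approximant, and put

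$$\Delta_\ell=\deg_G(e^{-\ell}),\qquad \ell=1,2,\dots$$

Connected degree is subadditive under products, and $\prod_v(1-x_v)$ is a $0$-approximant. Hence

$$\deg_G(\delta^k)\le k\deg_G(\delta),\qquad \deg_G(\delta)\le n-1.\tag{3}$$

For $\delta<1$ an approximant depends on every variable, so every vertex is within distance $\deg_G(\delta)$ of $o$.

## 4 Convergence

We first identify the optimal number of rounds with $\Delta_\ell$, and then evaluate $\Delta_\ell$. Proofs not given here are in Appendix A.

**Notation.**

- $D$ is the diameter of $G$, and $\nu$ is the second smallest eigenvalue of $L$.
- For $u\in\mathbb R^V$ and $U\subseteq V$, the vector $u_U$ equals $u$ on $U$ and zero elsewhere.
- Logarithms are natural unless marked, and implicit constants are absolute.

**Assumption 1.** The graph $G$ is connected and known to the clients.

**Assumption 2.** The $A_i$ commute and have spectra in $\{0\}\cup[\mu,M]$, for known $0<\mu\le M$.

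**Assumption 3.** The target accuracy satisfies $0<\varepsilon\le1/n$, and $\ell=\lceil\log(1/\varepsilon)\rceil$.

Assumption 2 is the hypothesis of FedFun. Let $T(G,\varepsilon)$ be the least number of rounds in which a model-exchange method achieves (1) on every instance satisfying it. Statements about $\Delta_\ell$ alone hold for every connected graph and every integer $\ell\ge1$, unless restricted.

**Theorem 1.** *Under Assumptions 1–3,*

$$\tfrac14\Delta_\ell\le T(G,\varepsilon)\le24\Delta_\ell.$$

*The lower bound holds even if each $A_i$ is $\mu$ times an orthogonal projection and the risks share a minimizer. The upper bound uses only proximal steps and fixed linear combinations, and the number of models sent does not depend on $\mathcal H$.*

*Proof. Lower bound.* Let $T<\Delta_\ell/4$ and $\delta=\varepsilon\sqrt n$. Since $\delta\le\sqrt\varepsilon\le e^{-\ell/4}$, inequality (3) gives $T<\deg_G(\delta)$.

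Put $\Omega=\{0,1\}^V\setminus\{0\}$. Let $\mathcal P\subseteq\mathbb R^\Omega$ be spanned by the $x^U$ with $U$ nonempty and contained in a $T$-cluster. The uniform distance $\delta'$ from the constant $1$ to $\mathcal P$ exceeds $\delta$. By duality there is $\psi\perp\mathcal P$ with $\|\psi\|_1=1$ and $\sum_x\psi(x)=\delta'$. The Euclidean unit vectors $\varphi=\sqrt{|\psi|}$ and $\chi=\operatorname{sign}(\psi)\sqrt{|\psi|}$ then satisfy

$$\langle\chi,\varphi\rangle=\delta',\qquad\chi\perp\varphi\mathcal P.\tag{4}$$

Take $\mathcal H=\mathbb R^\Omega$, let $A_i$ be multiplication by $\mu x_i$, and let $y_i=x_i\varphi$. Every risk is minimized at $\varphi$. It is the unique optimum because $\sum_iA_i\succeq\mu I$. Also $\operatorname{dist}(\mathbf h^0,H^*)\le\sqrt n$.

Let $S_i^t$ be spanned by the vectors $\varphi x^U$ for which $U$ is nonempty and lies on a walk of at most $t$ steps ending at $i$. This space contains $y_i$ and is invariant under every $f(A_i)$. It contains $S_j^{t-1}$ when $j$ is $i$ or a neighbor of $i$. It therefore contains every model held by $i$ after $t$ rounds. Since $S_o^T\subseteq\varphi\mathcal P$, (4) gives $\|h_o-\varphi\|\ge\delta'>\varepsilon\sqrt n$, and (1) fails.

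*Upper bound.* Now let $\delta=\varepsilon/(3n^{3/2})\ge e^{-4\ell}$ and $d=\deg_G(\delta)\le4\Delta_\ell$. Write a $\delta$-approximant as $p=\sum_Uc_U\prod_{j\in U}(1-x_j)$, with each $U$ in a $d$-cluster. On the compact set $(\{0\}\cup[\mu,M])^V$ define

$$\pi_i(a)=\frac{a_i}{\sum_ja_j},\qquad\rho_i(a)=\sum_Uc_U\frac{a_i}{a_i+\sum_{j\in U\setminus\{i\}}a_j},$$

with all fractions equal to zero when $a_i=0$.

Suppose $a_i>0$. Take independent exponential times $\tau_j$ of rates $a_j$, infinite when $a_j=0$, and set $x_j=\mathbf 1\{\tau_j<\tau_i\}$. Then $\pi_i(a)=\Pr(x=0)$ and $\rho_i(a)=\mathbb E\,p(x)$. Thus $|\rho_i-\pi_i|\le\delta$ everywhere.

The term of $\rho_i$ indexed by $U$ is continuous. By the Stone–Weierstrass theorem it is a uniform limit of polynomials in $(1+a_j)^{-1}$, $j\in U\cup\{i\}$. Replacing each term by such a polynomial gives $\tilde\rho_i$ with $|\tilde\rho_i-\pi_i|\le2\delta$. Using the joint functional calculus of $A=(A_j)$, put

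$$h=y_o+\sum_i\tilde\rho_i(A)(y_i-y_o),\qquad h^*=y_o+\sum_i\pi_i(A)(y_i-y_o).$$

We have $(\sum_iA_i)h^*=\sum_iA_iy_i$, so $h^*$ is optimal. Since $\|y_i-y_o\|\le\sqrt2\operatorname{dist}(\mathbf h^0,H^*)$,

$$\sqrt n\,\|h-h^*\|\le2\sqrt2\,\delta n^{3/2}\operatorname{dist}(\mathbf h^0,H^*)\le\varepsilon\operatorname{dist}(\mathbf h^0,H^*).$$

To compute $h$, the root gathers the $y_i$ in $d$ rounds. For each monomial of $\tilde\rho_i$, in parallel, it sends $y_i-y_o$ along a closed walk of length at most $4d$ through $U\cup\{i\}$. Each client $j$ on the walk applies the required power of $(I+A_j)^{-1}$ on the first visit. The root combines the results and broadcasts $h$ in $d$ rounds. The total is $6d$. □

The lower bound does not depend on linearity of the algorithm. In a *black-box protocol*, clients share randomness, compute arbitrarily, and send arbitrary messages. Client $i$ knows $y_i$, but accesses $A_i$ only through queries $(f,v)$ with $|f|\le1$. Each answer lies within $\eta\|v\|$ of $f(A_i)v$, and the error may depend on the round. Such errors model the inexact local training that FedFun also allows.

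**Theorem 2.** *Under Assumptions 1 and 3, fix $T<\Delta_\ell/4$, a tolerance $\eta>0$, and a finite query budget for each client. In sufficiently high dimension, every $T$-round black-box protocol has an instance satisfying Assumption 2, with admissible answers, on which it achieves (1) with probability less than $1/10$.*

We turn to lower bounds on $\Delta_\ell$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^V$. An approximant of small connected degree forces any two likely events to be close.

**Lemma 1.** *Let $k\ge1$ be an integer. If Borel sets $\mathcal A,\mathcal B\subseteq\mathbb R^V$ satisfy $\Pr(\xi\in\mathcal A)\Pr(\xi\in\mathcal B)>e^{-2k\ell}$, then some point of $\mathcal A$ and some point of $\mathcal B$ agree outside a $k\Delta_\ell$-cluster.*

We apply this to a statistic with one bounded term for each cut. A small cluster crosses few cuts, whereas a shift of the Gaussian biases all the terms together.

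**Lemma 2.** *Let $U_1,\dots,U_m\subseteq V\setminus\{o\}$, with each edge in the boundary of at most $\beta$ of these sets. If $\|u\|^2\le\ell$, then*

$$\Delta_\ell\ge\frac1{8\beta}\sum_j\min\{1,\|u_{U_j}\|\}.$$

*Proof.* Put $d=\Delta_\ell$ and $Y(\xi)=\sum_j\operatorname{sign}\langle u_{U_j},\xi\rangle$. If a $kd$-cluster meets $U_j$, any spanning tree of the cluster contains a boundary edge of $U_j$. Changing $\xi$ on the cluster therefore changes $Y$ by at most $2\beta kd$. Since $Y$ is odd, $\Pr(Y\le0)\ge1/2$, and Lemma 1 gives

$$\Pr(Y(\xi)>2\beta kd)\le2e^{-2k\ell}.$$

The density of $\xi+u$ relative to $\xi$ has second moment $e^{\|u\|^2}\le e^\ell$. By Cauchy–Schwarz, $\Pr(Y(\xi+u)>2\beta kd)\le\sqrt2\,e^{\ell/2-k\ell}$. Hence

$$\mathbb E\,Y(\xi+u)\le2\beta d\Big(1+\sqrt2\sum_{k\ge1}e^{\ell/2-k\ell}\Big)\le5\beta d.$$

The $j$th term of $Y(\xi+u)$ has mean $\Pr(|\mathcal N(0,1)|\le\|u_{U_j}\|)$. By concavity this is at least $\frac23\min\{1,\|u_{U_j}\|\}$. Summing over $j$ proves the claim. □

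For upper bounds we weight the edges. Let $F$ be a connected subgraph with at least one edge and a chosen center $c$, and let $q\ge1$. A *$q$-weighting* of $F$ consists of positive edge weights with $\sum_ew_e\le q$ such that, for all real functions $f$ and vertices $v$ of $F$,

$$(f(v)-f(c))^2\le q\,\mathcal E(f),\qquad\mathcal E(f)=\sum_{e=\{i,j\}}w_e(f(i)-f(j))^2.\tag{5}$$

Condition (5) says that effective resistances from $c$ are at most $q$. Taking $f$ to be the distance from $c$ shows that all vertices of $F$ are within distance $q$ of $c$.

Write $w(v)$ for the weighted degree and $L_w$ for the weighted Laplacian. The matrix

$$B(x)=\operatorname{diag}(w(v))^{-1}L_w+\operatorname{diag}(x)$$

is self-adjoint for $\langle f,g\rangle_w=\sum_vw(v)f(v)g(v)$. It is a weighted scalar version of the Hessian of FedFun's penalized objective.

**Lemma 3.** *Given a $q$-weighting of $F$ and an integer $k\ge1$, there is a polynomial $P_k$ of degree $k$ such that*

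$$g_k(x)=\langle\mathbf 1,P_k(B(x))\mathbf 1\rangle_w/\langle\mathbf 1,\mathbf 1\rangle_w$$

*is a $2e^{-k/(3q)}$-approximant in the variables of $F$. The variables of each monomial lie on a walk of at most $k$ steps in $F$.*

High accuracy comes from combining constant-accuracy approximants on separate pieces.

**Lemma 4.** *If $V$ is covered by at most $\ell$ connected subgraphs that have $q$-weightings, then $\Delta_\ell\le29\ell q$.*

On trees, Lemmas 2 and 4 match. For a rooted tree $F$, let $F_c$ be the tree of descendants of a child $c$ of the root, including $c$. Define

$$Q(\text{one vertex})=0,\qquad Q(F)=\Big(\sum_c(1+Q(F_c))^2\Big)^{1/2}.$$

If $G$ is a tree, root each of its connected subgraphs at the vertex nearest $o$. Let $Q_\ell(G)$ be the maximum of $\sum_jQ(F_j)$ over families of at most $\ell$ edge-disjoint connected subgraphs.

**Theorem 3.** *For every tree $G$ and every integer $\ell\ge1$,*

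$$\tfrac18Q_\ell(G)\le\Delta_\ell\le130\,Q_\ell(G).$$

*Proof.* We attach a unit vector $u^F$ to each rooted tree $F$. For a single vertex it is the indicator of that vertex. Otherwise put

$$u^F=\sum_c\alpha_cu^{F_c},\qquad\alpha_c=\frac{1+Q(F_c)}{Q(F)}.$$

Let $w_e>0$ be the norm of $u^F$ restricted to the vertices below the edge $e$. By induction,

$$\sum_ew_e=\sum_c\alpha_c(1+Q(F_c))=Q(F).$$

Also by induction, the sum of $1/w_e$ along a path from the root through $c$ is at most $(1+Q(F_c))/\alpha_c=Q(F)$. By Cauchy–Schwarz along the path, $w$ is a $Q(F)$-weighting whenever $F$ has an edge.

For the lower bound, take an optimal family, discard single vertices, and put $u=\sum_ju^{F_j}$. A vertex in the support of $u^{F_j}$ has its parent edge in $F_j$. The supports are therefore disjoint, and $\|u\|^2\le\ell$. Let $U_e$ be the set of vertices below $e$ in $G$. For $e\in F_j$, the weight $w_e$ constructed for $F_j$ is at most $\min\{1,\|u_{U_e}\|\}$. Thus

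$$Q_\ell(G)\le\sum_e\min\{1,\|u_{U_e}\|\}.\tag{6}$$

Lemma 2 applies with $\beta=1$.

For the upper bound, single edges show that $Q_\ell\ge\min\{\ell,n-1\}$. By (3) we may assume $\ell\le n-1$. Put $\theta=2Q_\ell/\ell\ge2$, and remove pieces from $G$ as follows.

While the remaining tree has $Q\ge\theta$, choose a deepest vertex $v$ whose tree of descendants has $Q\ge\theta$. Collect its child branches one at a time until the tree they form with $v$ has $Q\ge\theta$. Remove these branches and keep $v$. Every child had $Q<\theta$, so the removed piece satisfies

$$\theta^2\le Q^2\le\theta^2+(1+\theta)^2\le5\theta^2.$$

Fewer than $\ell$ pieces are removed, since $\ell$ of them would have total value at least $2Q_\ell$. Together with the final remainder, if it has an edge, they cover $V$. Lemma 4 gives $\Delta_\ell\le29\sqrt5\,\ell\theta\le130Q_\ell$. □

For a general graph, let $N(r)$ be the largest number of vertices at distance at least $r$ from $o$ and from one another. Put

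$$\Phi_\ell(r)=r\min\{N(r),\sqrt{\ell N(r)}\}.$$

**Theorem 4.** *For every connected graph, with $r$ ranging over the powers of two in $[1,D]$,*

$$\tfrac1{32}\max_r\Phi_\ell(r)\le\Delta_\ell\le260\sum_r\Phi_\ell(r).$$

The method in Theorem 1 may send very many models at once. Logarithmic factors suffice to avoid this.

**Proposition 1.** *Under Assumptions 1–3, a randomized model-exchange method that sends at most one model in each direction of each edge per round achieves $\mathbb E\operatorname{dist}^2(\mathbf h,H^*)\le\varepsilon^2\operatorname{dist}^2(\mathbf h^0,H^*)$ in*

$$O\big(\Delta_1\log(2D)\log^2(nM/\mu)\log(1/\varepsilon)\big)$$

*rounds.*

## 5 Examples

We evaluate the bounds on specific networks and compare them with FedFun.

### 5.1 The Worst Network of a Given Diameter

The balls of radius $\lceil r/2\rceil-1$ around the vertices counted by $N(r)$ are disjoint, and each contains at least $r/2$ vertices. Hence $N(r)\le2n/r$ and $\Phi_\ell(r)\le\sqrt{2\ell nr}$. Theorem 4 and (3) give

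$$\Delta_\ell=O\big(\min\{n,\sqrt{nD\ell}\}\big).$$

For $2\le D<n$, this order is attained by a graph of diameter at most $D$. Attach to $o$ as many paths of length $\lfloor D/2\rfloor$ as possible, and put any remaining vertices on one shorter path. The full paths are $\Theta(n/D)$ edge-disjoint subtrees with $Q=\lfloor D/2\rfloor$, and Theorem 3 applies.

### 5.2 FedFun on Standard Networks

FedFun needs a large penalty to make its bias small, and a large penalty forces a small step.

**Proposition 2.** *Let $\varepsilon\le1/4$, and fix $\lambda,\gamma$ in (2), possibly depending on $G,\mu,\varepsilon$. If iterate $k$ achieves (1) on all instances with $\mathcal H=\mathbb R$ and $A_i\in\{0,\mu\}$, then*

$$k\ge\frac{n\|L\|}{6\nu\varepsilon}.$$

Any graph with $N(r)=O(n/r^3)$ has $\Delta_\ell=\Theta(\sqrt{n\ell})$ for $\ell\le n$, by Theorem 4. This gives the first three rows below, and the last follows from $D/2\le\Delta_\ell\le n-1$. The table assumes $n\ge4$ and $e^{-n}\le\varepsilon\le1/n$.

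| Network | FedFun | Optimal rounds |
|---|---|---|
| Complete graph | $\Omega(n/\varepsilon)$ | $\Theta(\sqrt{n\ell})$ |
| Star | $\Omega(n^2/\varepsilon)$ | $\Theta(\sqrt{n\ell})$ |
| Three-dimensional cubic mesh | $\Omega(n^{5/3}/\varepsilon)$ | $\Theta(\sqrt{n\ell})$ |
| Ring | $\Omega(n^3/\varepsilon)$ | $\Theta(n)$ |

### 5.3 The Planar Mesh

On the planar mesh $N(r)=O(n/r^2)$, so the lower bound of Theorem 4 is only of order $\sqrt{n\ell}$. A different use of Lemma 1 shows that more rounds are needed.

**Theorem 5.** *Let $G$ be the $\sqrt n\times\sqrt n$ mesh, let $1\le\ell\le n/10$, and put $\Lambda=\log(n/\ell)$. For absolute constants $c,C>0$,*

$$c\sqrt{n\ell}\,\frac{\Lambda^{1/4}}{(\log\Lambda)^{3/4}}\le\Delta_\ell\le C\sqrt{n\ell}\,\Lambda^{1/2}.$$

### 5.4 A Tree with Planar Packing Numbers

Let $G_0$ be one vertex. Form $G_{k+1}$ by joining the roots of four copies of $G_k$ to a new root with paths of $2^k$ edges. Then $G_k$ has $2(4^k-2^k)$ edges and $Q(G_k)=k2^k$.

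For $i<k$, the tree $G_k$ consists of $4^{k-i}$ copies of $G_i$ and at most $2\cdot4^{k-i}$ paths of length $2^i$. The roots of the copies are at distance at least $2^i$ from $o$ and from each other. Hence $N(r)=\Theta(n/r^2)$ for $1\le r\le2^{k-1}$, as on the planar mesh.

For $\ell=4^j$ with $j<k$, the copies of $G_{k-j}$ give $Q_\ell\ge(k-j)2^{k+j}$. Theorems 3 and 4 yield

$$\Delta_\ell=\Theta\big(\sqrt{n\ell}\,\log(n/\ell)\big).$$

The sum over scales in Theorem 4 is thus necessary. Comparison with Theorem 5 also shows that the orders of the packing numbers do not determine the order of the round complexity.

## 6 Discussion

Our evaluation of $\Delta_\ell$ is tight on trees. It leaves a logarithmic gap on general graphs, and on the planar mesh we have not determined the exponent between $1/4$ and $1/2$. The upper bounds assume exact local solves and a hypothesis space closed under linear combinations. The hard instance has dimension exponential in $n$.

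The lower bounds concern clients that exchange models or use their solvers as black boxes. If the Hessians are multiplication operators and clients may disclose their data densities, they can sum those densities and the vectors $A_iy_i$, then divide pointwise, in $O(D)$ rounds. Our results measure the cost of working without such explicit descriptions.

Commutativity cannot be dropped from the upper bound, as the chain of Arjevani & Shamir (2015) shows. In $\mathbb R^m$, let $A_1$ project onto the span of $e_1,e_2-e_3,e_4-e_5,\dots$, and let $A_2$ project onto the span of $e_1-e_2,e_3-e_4,\dots$. With $y_1=e_1$ and $y_2=0$, the optimum is the all-ones vector. After $T$ rounds only the first $T+1$ coordinates can be nonzero. No dimension-independent number of rounds then achieves accuracy $1/2$, although both spectral gaps equal one.

## References

S. Aaronson and A. Ambainis. Quantum search of spatial regions. *Theory of Computing*, 2005.

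Anonymous. Decentralized federated learning with function space regularization. Manuscript under review.

A. Anshu and T. Metger. Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. *ITCS*, 2023. arXiv:2209.02715.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Belovs. Quantum walks and electric networks. arXiv:1302.3143, 2013.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. *Computational Complexity*, 1996.

S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 2018.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 1997.

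A. Cornelissen, N. S. Mande, and S. Patro. Improved quantum query upper bounds based on classical decision trees. *FSTTCS*, 2022.

L. Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. *Computing*, 2004.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 1990.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

T. Kuwahara, I. Arad, L. Amico, and V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Science and Technology*, 2017.

W. Li. Electrostatic limits on quantum spatial search. arXiv:2610.23560, 2026.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *Journal of SIAM*, 1955.

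K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

A. A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 2013.

A. Taya, T. Nishio, M. Morikura, and K. Yamamoto. Decentralized and model-free federated learning: consensus-based distillation in function space. arXiv:2104.00352, 2021.

A. Taya, Y. Nishiyama, and K. Sezaki. Function-space ADMM for decentralized federated learning: a control theoretic perspective. arXiv:2605.09356, 2026.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.

## A Proofs

**Proof of Theorem 2.** We hide the instance of Theorem 1 by a random rotation, a standard device for oracle lower bounds (Woodworth & Srebro, 2016). Keep $\delta,\delta',\varphi,\chi$ and $S_i^t$ from that lower bound, and let $P_i^t$ project orthogonally onto $S_i^t$.

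For a uniformly random linear isometry $O:\mathbb R^\Omega\to\mathbb R^m$, put

$$A_i=\mu\big(I-O(1-x_i)O^\top\big),\qquad y_i=Ox_i\varphi.$$

Assumption 2 holds, the unique optimum is $O\varphi$, and $\operatorname{dist}(\mathbf h^0,H^*)\le\sqrt n$. Consider the run in which a query by client $i$ after $t$ rounds receives the truncated answer

$$f(\mu)v+(f(0)-f(\mu))\,O(1-x_i)P_i^tO^\top v.$$

This differs from $f(A_i)v$ by at most $2\|(I-P_i^t)O^\top v\|$.

The spaces $S_i^t$ are invariant under $x_i$ and increase along communication paths. By induction, everything that client $i$ sees before round $t+1$ is a function of the random seed and $OP_i^t$. Given these, $O$ maps each unit vector orthogonal to $S_i^t$ uniformly onto the unit sphere of a subspace of dimension at least $m-2^n$. Each query or output $v$ at that stage therefore satisfies, conditionally,

$$\mathbb E\|(I-P_i^t)O^\top v\|^2\le\frac{2^n}{m-2^n}\|v\|^2.$$

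Fix $0<\zeta<\frac12\min\{\eta,\delta'-\delta\}$. For large $m$, Markov's inequality and a union bound show that, with probability above $9/10$, all queries and outputs satisfy $\|(I-P_i^t)O^\top v\|\le\zeta\|v\|$.

On this event all answers are admissible. If (1) also held, then $\|h_o-O\varphi\|\le\delta<1$, so $\|h_o\|\le2$. Since $\chi\perp S_o^T$, we would have $|\langle O\chi,h_o\rangle|\le2\zeta$. Then (4) gives $\|h_o-O\varphi\|\ge\delta'-2\zeta>\delta$, a contradiction.

Let the actual solver return the truncated answer when it is admissible and the exact answer otherwise. The two runs coincide on the event above. Averaging over $O$ gives a fixed hard instance. □

**Proof of Lemma 1.** On Gaussian $L^2$, let $\mathsf E_U$ integrate out the coordinates in $U$. The operators $X_v=I-\mathsf E_{\{v\}}$ are commuting orthogonal projections, and $\mathsf E_V$ projects onto their common kernel. By (3) there is an $e^{-k\ell}$-approximant $p$ of connected degree at most $k\Delta_\ell$. It satisfies

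$$\|p(X)-\mathsf E_V\|\le e^{-k\ell},\qquad p(X)=\sum_Uc_U\mathsf E_U,$$

with each $U$ in a $k\Delta_\ell$-cluster. If the conclusion fails, then $\langle\mathbf 1_{\mathcal A},\mathsf E_U\mathbf 1_{\mathcal B}\rangle=0$ for every such $U$. Hence

$$\Pr(\mathcal A)\Pr(\mathcal B)=\langle\mathbf 1_{\mathcal A},(\mathsf E_V-p(X))\mathbf 1_{\mathcal B}\rangle\le e^{-k\ell}\sqrt{\Pr(\mathcal A)\Pr(\mathcal B)},$$

contrary to the hypothesis. □

**Proof of Lemma 3.** Applying (5) to indicators of vertices gives $w(v)\ge1/q$ for every $v$. Suppose $x_v=1$. For every vertex $i$ of $F$,

$$f(i)^2\le\big(|f(v)|+2\sqrt{q\mathcal E(f)}\big)^2\le5q\big(w(v)f(v)^2+\mathcal E(f)\big)\le5q\langle f,B(x)f\rangle_w.$$

Since $\sum_iw(i)\le2q$, the least eigenvalue of $B(x)$ is at least $1/(10q^2)$. The largest is at most $3$.

Take the degree-$k$ Chebyshev polynomial for $[1/(10q^2),3]$, normalized by $P_k(0)=1$. On that interval,

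$$|P_k|\le2\left(\frac{\sqrt{30}\,q-1}{\sqrt{30}\,q+1}\right)^k\le2e^{-k/(3q)}.$$

This bounds $|g_k(x)|$ for $x\ne0$, and $B(0)\mathbf 1=0$ gives $g_k(0)=1$. Expanding the powers of $B(x)$ as sums over walks proves the last assertion. □

**Proof of Lemma 4.** Let the subgraphs be $F_1,\dots,F_m$. If two of them share a vertex or are joined by an edge, their centers are within distance $2q+1\le3q$. The root is within $q$ of some center. Since $G$ is connected, a tree with at most $3mq$ edges contains $o$ and all the centers.

Apply Lemma 3 to $F_i$ with $k=\lceil11q\rceil$, obtaining a $1/16$-approximant $p_i$. The variables of each monomial, together with the center of $F_i$, lie in a connected subgraph with at most $13q$ edges. Define

$$p_{i,0}=p_i,\qquad p_{i,k}=p_i^{k+1}-p_i^k\quad(k\ge1),\qquad p=\sum_{k_1+\dots+k_m\le\ell}\ \prod_ip_{i,k_i}.$$

Each expanded term has at most $m+\ell\le2\ell$ factors $p_i$. Thus $p$ has connected degree at most $3\ell q+26\ell q$.

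If $x$ vanishes on $F_i$, then $p_{i,0}=1$ and all other $p_{i,k}$ vanish. In particular $p(0)=1$. If $x$ does not vanish on $F_i$, then

$$\sum_kp_{i,k}=0,\qquad\sum_k8^k|p_{i,k}|\le\frac1{16}+\frac{17}{16}\sum_{k\ge1}2^{-k}=\frac98.$$

For $x\ne0$, the sum defining $p$ would therefore vanish without its constraint. The omitted terms have total absolute value at most $8^{-\ell}(9/8)^m\le e^{-\ell}$. □

**Proof of Theorem 4.** For the lower bound, assume $N(r)>0$ and choose vertices attaining it. Let $u=\sqrt{\ell/N(r)}$ on these vertices and zero elsewhere. Around each take the balls of radii $0,\dots,\lceil r/2\rceil-1$. They exclude $o$, and balls with different centers are disjoint. An endpoint of an edge can be its inner endpoint for at most one ball boundary. Lemma 2 with $\beta=2$ gives $\Delta_\ell\ge\Phi_\ell(r)/32$.

For the upper bound, let $W_r$ be a maximal set containing $o$ with pairwise distances at least $r$. Then $W_1=V$, $|W_r|-1\le N(r)$, and $W_r=\{o\}$ for $r>D$.

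Build a tree $\tilde G$ with root $o$ and a node $(v,r)$ for each power of two $r\le D$ and each $v\in W_r\setminus\{o\}$. By maximality some $v'\in W_{2r}$ is at distance less than $2r$ from $v$. Join $(v,r)$ to $(v',2r)$, or to the root if $v'=o$, by a new path of $2r$ edges. Map this path to a walk from $v$ to $v'$ in $G$, allowing stationary steps.

The resulting map is onto $V$ and takes $d$-clusters to $d$-clusters. Identifying variables with the same image therefore gives $\Delta_\ell(G)\le\Delta_\ell(\tilde G)$.

Apply (6) in $\tilde G$. Fix $r$ and one of the $2r$ positions along the paths of that scale. There are at most $N(r)$ edges at this position, and their sets of descendants are disjoint. By Cauchy–Schwarz they contribute at most $\min\{N(r),\sqrt{\ell N(r)}\}$. Hence

$$Q_\ell(\tilde G)\le2\sum_r\Phi_\ell(r),\tag{7}$$

and Theorem 3 completes the proof. □

**Proof of Proposition 1.** Let $q=Q(\tilde G)$. By (7) and Theorem 4, $q=O(\Delta_1\log2D)$. Take the $q$-weighting of $\tilde G$ from Theorem 3, and give each edge of $G$ the total weight of the edges mapped onto it. A function on $V$ and its lift to $\tilde G$ have the same energy. We thus obtain a $q$-weighting, centered at $o$, of a connected spanning subgraph.

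We construct a random preconditioner for $S=\sum_iA_i$ from a minimum of exponential variables, as in the estimator of Cohen (1997). Put

$$t_j=\frac{2^j}{nM}\quad\big(0\le j\le\lceil\log_2(nM/\mu)\rceil\big),\qquad\eta=\frac{\mu}{80nM}.$$

Choose $k=O(q\log(nM/\mu))$ so that $g_k$ in Lemma 3 is an $\eta$-approximant. Each client draws an independent standard exponential variable $E_i$. Define

$$Z(a)=\sum_jt_j\,g_k\big((\mathbf 1\{t_ja_i>E_i\})_{i\in V}\big).$$

To apply one term of $Z(A)$ to a model, broadcast the model, run the Chebyshev recurrence for $B$ with $x_i$ replaced by $\mathbf 1\{t_jA_i>E_i\}$, and sum the weighted results at $o$. This takes $O(q+k)$ rounds with one model per directed edge per round.

Fix a joint spectral value $a$ with $s=\sum_ia_i>0$, so $s\in[\mu,nM]$. The variable $\tau=\min_iE_i/a_i$ is exponential of rate $s$. Put $Z_0=\sum_jt_j\mathbf 1\{t_j\le\tau\}$. Since $\sum_jt_j\le4/\mu$, we have $s|Z-Z_0|\le1/20$.

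Some $j$ has $st_j\in[1/2,1]$, so $\mathbb E\,sZ_0\ge st_je^{-st_j}>0.3$. Also $Z_0\le2\tau$, so $\mathbb E(sZ_0)^2\le8$. It follows that $\mathbb E\,sZ\ge1/4$ and $\mathbb E(sZ)^2\le9$. Consequently

$$\mathbb E(1-sZ/36)^2\le1-1/144.$$

Start at $h=y_o$ and repeat, with fresh randomness,

$$h\leftarrow h-\tfrac1{36}Z(A)\sum_i\nabla R_i[h].$$

Let $h^*$ be the optimum nearest $y_o$. Each step multiplies $h-h^*$, which is orthogonal to $\ker S$, by $I-Z(A)S/36$. By the spectral theorem its mean squared norm contracts by $1-1/144$. Initially $\|h-h^*\|\le\operatorname{dist}(\mathbf h^0,H^*)$, so $O(\log(n/\varepsilon))=O(\log(1/\varepsilon))$ steps and a final broadcast suffice. Each step costs $O(q\log^2(nM/\mu))$ rounds. □

**Proof of Proposition 2.** First let all $A_i=\mu$, and let $\mathbf y$ be an eigenvector of $L$ for $\nu$. Then $H^*=\{0\}$ and $\mathbf h^k=c_k\mathbf y$, where

$$c_0=1,\qquad c_{k+1}=\frac{(1-\gamma\lambda\nu)c_k+\gamma\mu}{1+\gamma\mu}.$$

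This map is increasing, so $c_k$ never falls below its fixed point $\mu/(\mu+\lambda\nu)$. Accuracy $\varepsilon$ forces $\lambda\ge3\mu/(4\nu\varepsilon)$.

Next let $A_o=\mu$ and $y_o=1$, with $A_i=0$ and $y_i=0$ elsewhere. The optimum is $1$. The matrix $I-\gamma\lambda L$ is doubly stochastic, so the iterates stay nonnegative and each step increases $\sum_ih_i$ by at most $\gamma\mu$. Accuracy $\varepsilon$ requires $\sum_ih_i\ge3n/4$, whence $k\gamma\mu\ge3n/4-1\ge n/4$. Therefore

$$k\ge\frac{n\lambda\|L\|}{4\mu}\ge\frac{3n\|L\|}{16\nu\varepsilon}.\qquad\square$$

**Proof of Theorem 5.** *Upper bound.* Cover the mesh by $\lfloor\sqrt\ell\rfloor^2$ squares of side $a=\lceil\sqrt n/\lfloor\sqrt\ell\rfloor\rceil$. With unit weights, such a square has at most $2a^2$ edges and all effective resistances $O(\log a)$ (Chandra et al., 1996). Uniform weights $\sqrt{\log a}/a$ thus give an $O(a\sqrt{\log a})$-weighting. Apply Lemma 4.

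*Lower bound.* Put $d=\Delta_\ell$. Theorem 4 with $r=1$ gives $d=\Omega(\sqrt{n\ell})$, so we may assume that $\Lambda$ exceeds a large constant. Set

$$b=\lceil\sqrt\Lambda\rceil,\qquad J=\lfloor\Lambda/(2\log b)\rfloor.$$

Then $b^J\le\sqrt{n/\ell}$ and $b\ge\sqrt J$. Let $\tau$ be the least multiple of $b^J$ that is at least $\max\{6d,\sqrt{n\ell}\}$. We have $\tau=O(d)$ and $\tau/b^J\ge\ell$.

We first enclose every $3d$-cluster in a thin set from a small family. The cluster is visited by a walk $z(0)=o,\dots,z(\tau)$, with stationary steps allowed. Let $\sigma_j$ be the Euclidean length of the polygon through $z(0),z(b^j),z(2b^j),\dots,z(\tau)$. Since $\tau\ge\sigma_0\ge\dots\ge\sigma_J\ge0$, some $j<J$ has

$$\sigma_j-\sigma_{j+1}\le\tau/J.$$

Put $r=b^j$ and $s=br$, and divide the walk into $\tau/s$ blocks of $s$ steps. In block $i$, let $e_i$ be the excess of the polygon sampled every $r$ steps over the chord joining the block's endpoints. Then $0\le e_i\le s$ and $\sum_ie_i\le\tau/J$.

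The sampled points lie in the ellipse whose foci are these endpoints and whose major axis has the length of the polygon. Its semiminor axis is at most $\sqrt{se_i}$, and every point of an ellipse is within that semiminor length of the focal segment. The whole block is therefore within $\sqrt{se_i}+r$ of its chord.

Round the block endpoints to the lattice $o+r\mathbb Z^2$. Block $i$ lies within $k_ir$ of the rounded chord, where

$$k_i=\lceil\sqrt{se_i}/r\rceil+2\le b+2.$$

Let $U$ be the set of mesh vertices in the union of these neighborhoods. It contains the cluster. By Cauchy–Schwarz,

$$|U|=O\Big(s\sum_i(\sqrt{se_i}+r)\Big)=O\big(s\tau(J^{-1/2}+b^{-1})\big)=O(s\tau/\sqrt J).$$

The set $U$ is determined by the $k_i$ and the increments of the rounded endpoints, with $O(b^3)$ choices per block. Thus at most $b^{O(\tau/s)}$ sets arise at scale $j$.

For a large absolute constant $C_1$, put $\omega=C_1\tau\sqrt{\log b}\,J^{-1/4}$. Call $\xi$ *regular* if $|\sum_{v\in U}\xi_v|\le\omega$ for every set $U$ arising at any scale. A single set violates this with probability at most $2\exp(-\omega^2/(2|U|))$. The total failure probability at scale $j$ is therefore at most $b^{-10\tau/s}$. The numbers $\tau/s$ for different scales are distinct integers that are at least $\ell$. Hence $\xi$ is regular except with probability $2b^{-10\ell}\le e^{-5\ell}$.

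Let $\mathcal A$ consist of the regular vectors with $\sum_v\xi_v\le0$, and $\mathcal B$ of those with $\sum_v\xi_v\ge\sqrt{n\ell}$. Since $\Pr(\mathcal N(0,1)\ge\sqrt\ell)\ge e^{-2\ell}$, we have $\Pr(\mathcal A)\ge e^{-1}$ and $\Pr(\mathcal B)\ge e^{-3\ell}$. Lemma 1 with $k=3$ gives $\xi\in\mathcal A$ and $\xi'\in\mathcal B$ that agree outside a $3d$-cluster. For the set $U$ enclosing this cluster,

$$\sqrt{n\ell}\le\sum_{v\in V}(\xi'_v-\xi_v)=\sum_{v\in U}(\xi'_v-\xi_v)\le2\omega=O\left(d\,\frac{(\log\Lambda)^{3/4}}{\Lambda^{1/4}}\right).$$

Rearranging proves the lower bound. □
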